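\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\def\N{\mathbb N}
\def\R{\mathbb R}
\def\C{\mathbb C}
\def\K{\mathbf K}
\def\cP{\mathcal P}
\def\cD{\mathcal D}
\def\cH{\mathcal H}
\def\bB{\mathbb B}
\newcommand{\jb}[1]{\langle #1\rangle}

\begin{document}
\title{\LARGE\bf Sums of Rayleigh quotients on the cube: A moment threshold for
the standard and pushforward hierarchies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies two hierarchies, standard and pushforward, that Lasserre,
Magron, Marx and Zahm proposed for minimizing a sum of rational functions. Each
uses one sum-of-squares density of degree $2d$ per fraction and matches moments
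up to order $s$. We consider their motivating problem, a sum of at least two
generalized Rayleigh quotients on $[-1,1]^n$, $n\ge2$, with Lebesgue reference
measure. Its denominators vanish at the origin, so their convergence theorem
does not cover it. We prove that the standard hierarchy converges to the minimum
on all instances if and only if $\liminf s/d\ge2$. For the pushforward hierarchy
it is necessary that $s/d\to2$ with $s\le2d$ eventually, and
$s=2d-\lceil d/\log d\rceil$ is sufficient. In particular $s=d$ fails for both.
If $s=o(d)$, both converge on every instance to the sum of the minima of the
individual quotients. If the denominators are made positive by adding
$\delta>0$, then for each $\theta<2$ there is an instance on which the error for
$s\le\theta d$ persists until $d$ has order $\delta^{-1/2}$.
\end{abstract}

\section{Introduction}

\paragraph{Problem statement.}
Let $n,N\ge2$, $\K=[-1,1]^n$ and $\delta\in[0,1]$. We are interested in
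\begin{equation}\label{eq:problem}
\rho=\inf_{x\in\K\setminus\{0\}}\ \sum_{i=1}^N\frac{f_i(x)}{\delta+g_i(x)},
\qquad f_i(x)=x^\top A_ix,\quad g_i(x)=x^\top B_ix,
\end{equation}
where the $A_i$ are real symmetric and the $B_i$ are positive definite. For
$\delta=0$ this is a sum of generalized Rayleigh quotients on the cube, the
application with which Lasserre, Magron, Marx and Zahm open \cite{LMMZ}. Their
experiments on sums use $\delta=1$, up to a constant shift of the objective.

They approximate $\rho$ by semidefinite programs (SDPs) with two indices. Each
fraction receives its own sum-of-squares (SOS) density $\sigma_i$ of degree
$2d$, and the measures $(\delta+g_i)\sigma_i\,dx$ must have the same moments up
to order $s$. In the \emph{standard} hierarchy, with value $\rho_{d,s}$, the
densities and moments refer to the variables $x$. In the \emph{pushforward}
hierarchy, with value $\rho^\#_{d,s}$, they refer to the $2N$ quantities
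$f_i(x),g_i(x)$. The convergence theorem of \cite{LMMZ} takes $d$ large in terms
of $s$ and the data, and the experiments take $s=d$. We ask how many moments
must be matched.

\paragraph{Lower bounds hierarchy.}
The use of one measure per fraction is due to Bugarin, Henrion and Lasserre
\cite{BHL}, who derive converging lower bounds from it. Guo, Wang and Zheng
\cite{GWZ} interpret the dual variables as polynomial approximations of the
fractions and obtain a convergence rate. Their analysis assumes positive
denominators, and its constants depend on the moduli of continuity of the
fractions.

\paragraph{Upper bounds hierarchy.}
SOS densities for minimization were introduced in \cite{Las11}, and their
pushforward version in \cite{Las19}. For a polynomial objective on the cube the
first has error $O(1/d^2)$ \cite{SL}; see \cite{GKV} for a recent treatment and
\cite{LS} for rates of the second. Slot and Wiedmer \cite{SW} show that the
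pushforward version can fail on noncompact sets. These results involve a single
density, so the index $s$ does not occur.

De Klerk and Laurent \cite{dKL} handle a fixed list of moment equalities by
allowing a small violation. The convergence result \cite[Theorem~6]{LMMZ}
follows that route and assumes positive denominators. We know of no earlier
result that determines how $s$ must grow with $d$, or that treats these two
hierarchies at $\delta=0$.

\paragraph{Contribution.}
Fix $n,N\ge2$. Call a sequence $s=s(d)$ \emph{universal} for a hierarchy if, for
$\delta=0$ and all data $(A_i,B_i)$, the values along this sequence tend to
$\rho$.

\begin{theorem}\label{th:main}
Let the reference measure be Lebesgue measure on $\K$.
\begin{itemize}
\item[(i)] A sequence is universal for the standard hierarchy if and only if
$\liminf s/d\ge2$.
\item[(ii)] If a sequence is universal for the pushforward hierarchy, then
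$s/d\to2$ and $s\le2d$ for all large $d$. Conversely, every sequence with
$d^{1-o(1)}\le2d-s=o(d)$ is universal for it.
\item[(iii)] The same threshold governs positive denominators: one has
\[
\limsup_{d\to\infty}\ \sup_{0<\delta\le1}\,(\rho-\rho_{d,s})\le0
\quad\text{for all data }(A_i,B_i)
\]
if and only if $\liminf s/d\ge2$. The same holds for $\rho^\#_{d,s}$.
\end{itemize}
\end{theorem}

Thus $s$ must be asymptotically as large as the full degree $2d$ of the
densities. Failure below the threshold already occurs for
\[
\frac{x_1^2}{\delta+|x|^2}-\frac{x_1^2}{\delta+|x|^2+\varepsilon x_1^2},
\]
which takes values in $[0,\varepsilon]$. For each $\theta<2$ and all small
$\varepsilon$, both hierarchies return at most $-c_\theta<0$ when $d$ is large,
$s\le\theta d$ and $\delta\le1/(6d^2)$. We also show that failure occurs on open
sets of data (for the pushforward hierarchy, when $n\ge2N$). For $\delta=0$ and
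$s=o(d)$ we identify the limit on every instance: the fractions decouple
completely. None of this contradicts \cite[Theorem~6]{LMMZ}, in which
$\delta>0$ is fixed before $d$ is chosen.

Below the threshold, the main step is a bound on all dual feasible points at the
scale $1/d$. It uses holomorphic extension from the diagonal to split a
polynomial into products of about half its degree. We take that idea from
Finski's work on section rings \cite{Fin}. At the threshold, the main step is an
uncertainty principle, proved with a Blaschke product of the Euler operator.
Such products are familiar from M\"untz approximation \cite{BE}. Localization by
Chebyshev-type polynomials is standard in this subject \cite{SL,LS}.

\paragraph{Organization.}
Section~\ref{sec:notation} defines the programs and collects polynomial
inequalities. Section~\ref{sec:below} treats $s$ below the threshold, and
Section~\ref{sec:at} treats $s$ at the threshold. Section~\ref{sec:examples}
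gives the examples and proves Theorem~\ref{th:main}.
Section~\ref{sec:conclusion} says what remains open. The extension argument is
in Appendix~\ref{sec:appendix}.

\section{Notation and useful results}\label{sec:notation}

\paragraph{The two hierarchies.}
Put $G_i=\delta+g_i$, $r_i=f_i/G_i$, $r=\sum_ir_i$ and
$\bar\rho=\sup_{\K\setminus\{0\}}r$. Let $\lambda_i^-$ and $\lambda_i^+$ be the
minimum and maximum of $f_i/g_i$. Fix $\kappa\ge1$ with
$\kappa^{-1}I\preceq B_i\preceq\kappa I$ for all $i$.

Let $V$ be either the space of real linear forms or
$\operatorname{span}(f_1,g_1,\dots,f_N,g_N)$. Write $V^j$ for the span of
products of $j$ elements of $V$, and set $\cP_k=\bigoplus_{j=0}^kV^j$. Let
$\Sigma_k$ be the cone of sums of squares of elements of $\cP_k$. In both cases
$f_i,g_i\in\cP_2$, and elements of $\cP_k$ have degree at most $2k$ in $x$.
Define
\begin{equation}\label{eq:primal}
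\begin{array}{rl}
\rho^V_{d,s}=\displaystyle\inf_{\sigma_i\in\Sigma_d}
&\displaystyle\sum_{i=1}^N\int_\K f_i\sigma_i\,dx\\[2mm]
\text{s.t.}&\displaystyle\int_\K h\,(G_i\sigma_i-G_1\sigma_1)\,dx=0
\quad(h\in\cP_s,\ 1<i\le N),\\[3mm]
&\displaystyle\int_\K G_1\sigma_1\,dx=1,
\end{array}
\end{equation}
with $\inf\emptyset=+\infty$. The two choices of $V$ give the values
$\rho_{d,s}$ and $\rho^\#_{d,s}$ of \cite[Sections 4.1 and
4.2]{LMMZ}.\footnote{The exact pushforward program displayed in the arXiv
version has $\sigma_1$ for $\sigma_i$ in the objective and $u_1$ for $v_1$ in
the normalization. We correct these misprints, in agreement with the relaxed
program that follows it. All degrees are total degrees.} A statement about
$\rho^V_{d,s}$ applies to both. The value is nondecreasing in $s$.

The dual of \eqref{eq:primal} is
\begin{equation}\label{eq:dual}
\begin{array}{rl}
\displaystyle\sup_{a\in\R,\ h_i\in\cP_s}&a\\
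\text{s.t.}&h_1+\dots+h_N=-a,\\[1mm]
&\displaystyle\int_\K\phi_i\,\sigma\,dx\ge0\quad(\sigma\in\Sigma_d,\ 1\le i\le N),
\qquad\phi_i:=f_i+G_ih_i.
\end{array}
\end{equation}
Large constants $h_i$ give a strictly feasible point, also when $\delta=0$.
Hence \eqref{eq:dual} has value $\rho^V_{d,s}$, finite or not. Every feasible
point satisfies $\sum_i\phi_i/G_i=r-a$.

\paragraph{Rescaling.}
The spaces $\cP_k$ are invariant under dilations. We may therefore replace $\K$
and $\delta$ by
\[
\Omega=[-d,d]^n,\qquad\beta=\delta d^2,
\]
without changing $\rho$, $\bar\rho$ or $\rho^V_{d,s}$. In this \emph{rescaled
problem} $G_i=\beta+g_i$. Unless stated otherwise, integrals and the norms
$\|\cdot\|_q$ refer to Lebesgue measure on $\Omega$. Put
\[
\jb x=1+|x|,\qquad[p]_M=\max_{x\in\Omega}\frac{|p(x)|}{\jb x^{M}},\qquad
\bB_x=\{\zeta\in\C^n:|\zeta-x|\le1/\jb x\}.
\]
The letters $C,c$ denote positive constants that may change from line to line.
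They may depend on $n,N,\kappa,V$ and on fixed auxiliary data such as $L,M,D$
below, but not on $d,s,\delta$.

\paragraph{Localizing polynomials.}
Let $\tau=4n\kappa d^2$, so that $0\le G_i\le\tau$ on $\Omega$. For even
$k\ge2$, with $T_k$ the Chebyshev polynomial, set
\[
E_k(t)=\frac{\tau\,(1-T_k(1-2t/\tau))}{2k^2t}.
\]
This polynomial has degree $k-1$, all its zeros are positive, $E_k(0)=1$, and
$E_k'(0)=-(k^2-1)/(3\tau)$.

\begin{lemma}\label{lem:fejer}
For integers $L\ge1$ and $0\le t\le\tau$,
\[
0\le E_k(t)\le\min\Big(1,\frac{\tau}{k^2t}\Big),\qquad
c\min\Big(1,\frac{k^2t}\tau\Big)\le1-E_k(t)^L\le2L\min\Big(1,\frac{k^2t}\tau\Big).
\]
If $L$ is odd, the polynomial $(1-E_k(t)^L)/t$ is a sum of squares.
\end{lemma}

\begin{proof}
Write $t=\tau\sin^2\vartheta$ with $0\le\vartheta\le\pi/2$. Then $E_k$ is the
normalized Fej\'er kernel:
\[
E_k=\frac{\sin^2k\vartheta}{k^2\sin^2\vartheta},\qquad
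1-E_k=\frac2{k^2}\sum_{|j|<k}(k-|j|)\sin^2j\vartheta.
\]
This gives the upper bounds for $L=1$. For the lower bound, keep the terms
$|j|\le k/2$ if $k\vartheta\le\pi$, and use $E_k\le1/4$ otherwise. For general
$L$ use $1-E_k\le1-E_k^L\le L(1-E_k)$. Finally, $E_k\ge1$ for $t<0$ and $E_k<0$
for $t>\tau$. So for odd $L$ the last polynomial is nonnegative on $\R$.
\end{proof}

\paragraph{Polynomial inequalities.}
We use the following classical inequalities of Nikolskii, Bernstein and Markov
type \cite{BE,Tim}. For a real univariate polynomial $v$ of degree at most $m$,
with $m\ge1$ and norms taken on $[-1,1]$,
\begin{gather}
|v(t)|^q\le C\min\big(m^2,\ m/\sqrt{1-t^2}\big)\|v\|_q^q
\qquad(|t|\le1,\ q=1,2),\label{eq:nik}\\
|v(z)|\le|z+\sqrt{z^2-1}|^m\|v\|_\infty\quad(z\in\C),\qquad
|v^{(l)}(0)|\le m^l\|v\|_\infty,\label{eq:bern}\\
\|\sqrt{1-t^2}\,v'\|_2\le(m+1)\|v\|_2,\qquad\|v'\|_2\le Cm^2\|v\|_2.\label{eq:l2}
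\end{gather}
The branch in \eqref{eq:bern} is the one with $|z+\sqrt{z^2-1}|\ge1$. Applying
\eqref{eq:nik} in each variable gives, for $p$ of degree at most $Ld$,
\begin{equation}\label{eq:nikn}
\max_{\Omega/2}|p|\le C\|p\|_q,\qquad\max_\Omega|p|\le Cd^n\|p\|_q\qquad(q=1,2).
\end{equation}

We also use Malgrange's division inequality. If $D$ is a nonzero form of degree
$\ell$ and $p$ is a complex polynomial, possibly vector valued, then
\begin{equation}\label{eq:div}
\varrho^\ell|p(x)|\le C\max_{\zeta\in\C^n,\ |\zeta-x|\le\varrho}|D(\zeta)p(\zeta)|
\qquad(\varrho>0).
\end{equation}
To see this, fix a unit vector $v$ with $D(v)\ne0$. Reversing the coefficients
of $t\mapsto D(x+\varrho tv)$ preserves its modulus on $|t|=1$ and gives the
value $\varrho^\ell D(v)$ at $t=0$. The maximum principle yields \eqref{eq:div}
with $C=1/|D(v)|$.

\begin{lemma}\label{lem:poly}
Fix $L,M\in\N$ and a nonzero real form $D$ of degree $\ell$. Let $p$ be a real
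polynomial of degree at most $Ld$, with homogeneous components $p_{(l)}$. Then:
\begin{itemize}
\item[(i)] $\max_{\bB_x}|p|\le C\jb x^M[p]_M$ for $x\in\Omega$;
\item[(ii)] $[p]_{M+n+\ell}\le C\|\jb{\cdot}^{-M}Dp\|_2$;
\item[(iii)] $|p_{(l)}(x)|\le C\,[p]_M\,(C|x|)^l/l!$ for all $l\in\N$ and
$x\in\R^n$.
\end{itemize}
\end{lemma}

\begin{proof}
Apply the first inequality of \eqref{eq:bern} in each variable. For
$x\in\Omega/4$ it gives $\max_{\bB_x}|p|\le C\max_{\Omega/2}|p|$. For the other
$x\in\Omega$ the radius of $\bB_x$ is at most $4/d$, and it gives
$\max_{\bB_x}|p|\le C\max_\Omega|p|$. Together with \eqref{eq:nikn}, this proves
the case $M=0$ of (i) and of
\begin{equation}\label{eq:local}
\max_{\bB_x}|p|\le C\jb x^{M+n}\|\jb{\cdot}^{-M}p\|_2.
\end{equation}
For general $M$, apply that case to $p\psi$, where
$\psi(y)=E_{2d}\big(\sum_j(y_j-x_j)^2\big)^M$. On $\Omega$,
Lemma~\ref{lem:fejer} gives
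$|\psi(y)|\le C\jb{y-x}^{-M}\le C\jb x^M\jb y^{-M}$. For complex $|t|\le1$,
factoring $E_{2d}$ over its positive zeros gives
$|E_{2d}(t)|\ge1-|E_{2d}'(0)|\ge5/6$. Hence $|\psi|\ge c$ on $\bB_x$, and (i)
and \eqref{eq:local} follow. Part (ii) follows from \eqref{eq:local} for $Dp$
and \eqref{eq:div} with $\varrho=1/\jb x$.

For (iii), let $[p]_M=1$ and restrict $p$ to a real line through $0$,
parametrized by arc length. By (i), the restriction $u(t)=\sum_lu_lt^l$ is
bounded by $C$ on the unit disc, so $|u_l|\le C$. Therefore
$t^{-M}\sum_{l\ge M}u_lt^l$ is bounded by $C$ on $[-d,d]$. The second inequality
of \eqref{eq:bern} gives $|u_{l+M}|\le CL^l/l!$, which implies (iii).
\end{proof}

The last tool provides test densities for \eqref{eq:dual}. Its loss in degree
and its loss in growth are both bounded, independently of $M$. It is proved in
Appendix~\ref{sec:appendix}.

\begin{lemma}\label{lem:sos}
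There are an integer $c_0$ and a nonzero form $\Delta\in\cP_{c_0}$, depending
only on $V$, with the following property. For all $M\in\N$ and $m\le d$ there is
a polynomial $S\ge0$ with $[S]_{M+c_0}\le C(M,V)$ such that
\[
S+\Delta^2p\in\Sigma_{m+c_0}\qquad\text{for all }p\in\cP_{2m}\text{ with }[p]_M\le1.
\]
If $V$ has an algebraically independent basis, one can take $\Delta=1$ and use
the same constants for all spaces near $V$.
\end{lemma}

\section{Matching moments below the threshold}\label{sec:below}

\subsection{A bound on dual feasible points}

If the $\phi_i$ were nonnegative, the identity $\sum_i\phi_i/G_i=r-a$ would give
$\phi_i\le(\bar\rho-a)G_i$. They are only nonnegative against $\Sigma_d$, and
their degree is comparable to $d$. Nevertheless, a bound of this kind holds
below the threshold.

\begin{proposition}\label{prop:key}
There are $M$ and $C$, depending only on $n,N,\kappa,V$, such that the following
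holds. Let $\Lambda\ge2$, $d\ge\Lambda^C$ and $s\le(2-1/\Lambda)d$. Then every
dual feasible point of the rescaled problem satisfies
\[
[\phi_i]_M\le(1+\beta)\exp(\Lambda^C)\,(\bar\rho-a)\qquad(1\le i\le N).
\]
If $B_1=\dots=B_N$, the factor $\exp(\Lambda^C)$ can be replaced by $\Lambda^C$.
\end{proposition}

\begin{proof}
It suffices to prove the bound with $b=\max(\bar\rho-a,0)$ in place of
$\bar\rho-a$, since $b=0$ then forces $\phi_i=0$ for all $i$, and so
$r\equiv a$. We write $X\lesssim Y$ for $X\le\Lambda^CY$.

\emph{Step 1: weights.} With $\Delta,c_0$ from Lemma~\ref{lem:sos} and
$\ell=\deg\Delta$, put
\[
M_0=2n+2+\ell+c_0,\qquad M=M_0+1+n+\ell,\qquad L=2M+1.
\]
Let $k$ be the largest even integer with $(M_0+1)Lk\le d/(8\Lambda)$. Define
\[
Q(t)=\frac{1-E_k(t)^L}t,\qquad Q_i=Q(G_i),\qquad e_i=E_k(G_i)^L,\qquad
\omega=Q(g_1)^{M_0}.
\]
Then $G_iQ_i=1-e_i$. By Lemma~\ref{lem:fejer}, $Q_i\omega\in\Sigma_{(M_0+1)Lk}$,
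and on $\Omega$
\begin{equation}\label{eq:weights}
0\le e_i\lesssim\jb x^{-M-1},\qquad(1+\beta)Q_i\gtrsim\jb x^{-2},\qquad
\jb x^{-2M_0}\lesssim\omega\lesssim\jb x^{-2M_0}.
\end{equation}

The errors $e_i$ are not small near the origin, so we also use a cutoff. Let
$j\ge1$ be an integer, to be chosen in Step~3 with $j\lesssim1$. Let $k'$ be the
largest even integer with $4jk'\le d/(8\Lambda)$. The assumption $d\ge\Lambda^C$
ensures $k,k'\ge2$. Put
\[
\chi=(1-E_{k'}(g_1))^{2j}\in\Sigma_{2jk'},\qquad p_i=\chi\phi_i,\qquad
m=\lceil s/2\rceil+1+2jk'.
\]
Then $0\le\chi\le1$ on $\Omega$, and $p_i\in\cP_{2m}$ vanishes to order at least
$4j$ at $0$. Moreover,
\begin{equation}\label{eq:budget}
2jk'+(M_0+1)Lk+m+c_0\le\frac s2+\frac d{4\Lambda}+c_0+2\le d.
\end{equation}
Take $S$ from Lemma~\ref{lem:sos} and set $W=\omega S$. Then
$0\le W\lesssim\jb x^{M+c_0-2M_0}=\jb x^{-n-1}$, so $\int W\lesssim1$. The
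implied constants here and in Step~2 do not depend on $j$.

\emph{Step 2: testing the constraints.} If $p_i\ne0$, then by \eqref{eq:budget}
\[
\sigma=\chi\,Q_i\,\omega\,\big(S-\Delta^2p_i/[p_i]_M\big)\in\Sigma_d.
\]
The inequality $\int\phi_i\sigma\ge0$, together with \eqref{eq:weights} and
Lemma~\ref{lem:poly}(ii), gives
\begin{equation}\label{eq:harnack}
(1+\beta)\int p_iQ_iW\ \ge\ \frac{1+\beta}{[p_i]_M}\int\Delta^2p_i^2Q_i\omega
\ \gtrsim\ \frac{\|\jb{\cdot}^{-M_0-1}\Delta p_i\|_2^2}{[p_i]_M}\ \gtrsim\ [p_i]_M.
\end{equation}
The outer inequality is trivial if $p_i=0$. Sum over $i$ and use
\[
\sum_ip_iQ_i=\chi(r-a)-\sum_i\frac{p_ie_i}{G_i},\qquad
\frac{1+\beta}{G_i}\le1+\frac\kappa{|x|^2}.
\]
We obtain a constant $C_1$, independent of $j$, such that
\begin{equation}\label{eq:absorb}
\sum_i[p_i]_M\le\Lambda^{C_1}\Big((1+\beta)b+\sum_i\sup_{\Omega\setminus\{0\}}
\frac{(1+|x|^{-2})\,|p_i(x)|}{\jb x^{M+1}}\Big).
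\end{equation}

\emph{Step 3: absorbing the error.} Let $R=4\Lambda^{C_1}$. For $|x|\ge R$ the
fraction in \eqref{eq:absorb} is at most $2[p_i]_M/R$. For $|x|\le R$,
Lemma~\ref{lem:poly}(iii) bounds it by
\[
2C[p_i]_M\sum_{l\ge4j}\frac{(CR)^l}{l!}\le2C\,2^{-4j}e^{2CR}\,[p_i]_M.
\]
Choose $j=\lceil C_2R\rceil$ with $C_2$ so large that this is also at most
$2[p_i]_M/R$. Then \eqref{eq:absorb} gives
$\sum_i[p_i]_M\le2\Lambda^{C_1}(1+\beta)b$.

It remains to divide by $\chi$. Since $j\lesssim1$ and $k'/d\gtrsim1$,
Lemma~\ref{lem:fejer} gives $\chi\ge\exp(-\Lambda^C)\min(1,|x|)^{4j}$ on
$\Omega$. For $|x|\le1$, Lemma~\ref{lem:poly}(iii) gives
$|p_i(x)|\le C|x|^{4j}[p_i]_M$. Hence $[\phi_i]_M\le\exp(\Lambda^C)[p_i]_M$,
which proves the first claim.

If the $B_i$ coincide, take $j=0$ and $\chi=1$. Then
$\sum_ip_iQ_i=(r-a)(1-e_1)\le b$, and the second claim follows by summing
\eqref{eq:harnack}.
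\end{proof}

\subsection{The gap and the decoupling of the fractions}

\begin{theorem}\label{th:gap}
There is $C=C(n,N,\kappa,V)$ such that, for $\Lambda\ge2$, $d\ge\Lambda^C$,
$s\le(2-1/\Lambda)d$ and $0\le\delta\le1/(3\kappa d^2)$, the program
\eqref{eq:primal} is feasible and
\[
\rho^V_{d,s}\le\bar\rho-\exp(-\Lambda^C)\sum_{i=1}^N(\lambda_i^+-\lambda_i^-).
\]
If the $B_i$ coincide, $\exp(-\Lambda^C)$ can be replaced by $\Lambda^{-C}$.
\end{theorem}

\begin{proof}
Consider a dual feasible point of the rescaled problem, and fix $i$. Choose
$B_i$-orthonormal eigenvectors $v_\pm$ of the pencil $(A_i,B_i)$ with
eigenvalues $\lambda_i^\pm$. Let $\alpha=(3\kappa)^{-1/2}$, so that
$\beta\le\alpha^2$, and put
\[
\zeta_\pm=\alpha v_\pm+\mathrm i\sqrt{\alpha^2+\beta}\;v_\mp.
\]
These points lie in $\bB_0$ and satisfy $G_i(\zeta_\pm)=0$. Whatever $h_i$ is,
it follows that
\[
\phi_i(\zeta_+)-\phi_i(\zeta_-)=f_i(\zeta_+)-f_i(\zeta_-)
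=(2\alpha^2+\beta)(\lambda_i^+-\lambda_i^-).
\]
By Lemma~\ref{lem:poly}(i), $\lambda_i^+-\lambda_i^-\le C[\phi_i]_M$. Sum over
$i$ and apply Proposition~\ref{prop:key} to bound $a$. The dual value is then
finite, so \eqref{eq:primal} is feasible.
\end{proof}

The subtracted term measures the variation of the separate fractions and does
not decay with $d$. If the sum $r$ varies much less than its terms, the value
therefore stays below $\rho$. When $s=o(d)$, no such cancellation is needed.

\begin{theorem}\label{th:decouple}
Let $\delta=0$ and $s=o(d)$. Then $\rho^V_{d,s}\to\sum_i\lambda_i^-$ for all
data. This limit is smaller than $\rho$ unless the $N$ quotients have a common
minimizer.
\end{theorem}

\begin{proof}
The choice $h_i=-\lambda_i^-$ shows that $\rho^V_{d,s}\ge\sum_i\lambda_i^-$. For
the upper bound we may increase $s$, so assume $s\to\infty$. Take any sequence
of dual feasible points with $a\ge\sum_i\lambda_i^-$. For large $d$ they are
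also feasible at level $(s,s)$. Rescale by $s$ instead of $d$, so that
$\Omega=[-s,s]^n$ and $\tau=4n\kappa s^2$. Proposition~\ref{prop:key} with
$\Lambda=2$ shows that $[\phi_i]_M$ is bounded along the sequence.

The polynomial $\phi_i$ has no terms of degree less than two, and its quadratic
part is $f_i+h_i(0)g_i$. By Lemma~\ref{lem:poly}(iii), $h_i(0)$ is bounded, and
uniformly on $\Omega$
\begin{equation}\label{eq:taylor}
\phi_i=f_i+h_i(0)g_i+O(|x|^3\jb x^M).
\end{equation}
Let $h_i^*$ be a limit point of $h_i(0)$. Fix $j\in\N$ and an integer $L$ with
$4L>n+4j+M+3$. Let $k$ be the largest even integer with $2j+2Lk\le d$. Test
$\phi_i$ against $u^{2j}E_k(g_i)^{2L}\in\Sigma_d$, where
$u=(\lambda_i^++1)g_i-f_i$.

Substitute $x=(s/k)y$ and divide by $(s/k)^{n+2+4j}$. The factor $E_k(g_i(x))$
is at most $C\jb y^{-2}$. It converges to $F(g_i(y))$, where
$F(4n\kappa t^2)=(\sin t/t)^2$. Since $s/k\to0$, \eqref{eq:taylor} and dominated
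convergence give
\[
\int_{\R^n}(f_i+h_i^*g_i)\,u^{2j}F(g_i)^{2L}\,dy\ge0.
\]
Use polar coordinates for the Euclidean structure $g_i$. The inequality says
that $-h_i^*$ is at most the mean of $r_i$ on the unit sphere with weight
$(\lambda_i^++1-r_i)^{2j}$. This mean tends to $\lambda_i^-$ as $j\to\infty$.
Since $a=-\sum_ih_i(0)$, we get $\limsup a\le\sum_i\lambda_i^-$. The last
assertion holds because $r$ attains its infimum.
\end{proof}

\section{Matching moments at the threshold}\label{sec:at}

\subsection{An uncertainty principle}

The discrepancy $G_i\sigma_i-G_1\sigma_1$ lies in $\cP_{2d+2}$ and is orthogonal
to $\cP_s$. We show that it cannot concentrate at the origin when $s$ is close
to $2d$.

\begin{lemma}\label{lem:up}
Let $\cD=x\cdot\nabla+n/2$ and $1\le l\le m$. If $u\in\cP_m$ is orthogonal to
$\cP_l$ in $L^2(\Omega)$, then
\[
\|u\|_2\le\frac{2(m-l)}l\,\|\cD u\|_2.
\]
\end{lemma}

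\begin{proof}
The operator $\cD$ acts on $V^j$ as a scalar $\mu_j>j$. By the divergence
theorem, $\int v\,\cD v=\frac d2\int_{\partial\Omega}v^2\ge0$. Hence, for
$\mu>0$, the norm $\|(\mu+\cD)v\|_2$ is at least $\|(\mu-\cD)v\|_2$ and at least
$\mu\|v\|_2$. So $R_j=(\mu_j-\cD)(\mu_j+\cD)^{-1}$ is a contraction of $\cP_m$,
and
\[
\|u-R_ju\|_2=2\|(\mu_j+\cD)^{-1}\cD u\|_2\le2\|\cD u\|_2/\mu_j.
\]
Each $R_j$ preserves the grading and annihilates $V^j$. Thus
$\tilde u=R_{l+1}\cdots R_mu$ lies in $\cP_l$ and is orthogonal to $u$. By
telescoping, $\|u\|_2\le\|u-\tilde u\|_2\le\sum_{j=l+1}^m\|u-R_ju\|_2$.
\end{proof}

\begin{theorem}\label{th:lower}
There are $C,\gamma>0$, depending only on $n$ and $\kappa$, such that for all
$d\ge1$, $s\ge0$ and $\delta\in[0,1]$,
\[
\rho^V_{d,s}\ge\rho-C\eta^\gamma\sum_{i=1}^N\|A_i\|,\qquad
\eta=\max\big(2-s/d,\ d^{-1/2}\big).
\]
\end{theorem}

\begin{proof}
Take a primal feasible point of the rescaled problem, and put
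$w_i=G_i\sigma_i-G_1\sigma_1$. Each $G_i\sigma_i$ is a probability density, so
$\|w_i\|_1\le2$. The objective is
\begin{equation}\label{eq:objective}
\int rG_1\sigma_1+\sum_i\int r_iw_i\ \ge\ \rho-\sum_i\Big|\int r_iw_i\Big|.
\end{equation}
Since $|r_i|\le\kappa\|A_i\|$, we may assume that $\eta$ is smaller than a
constant. After lowering $s$ if necessary, we may also assume
$s=\lceil(2-\eta)d\rceil$. Fix $i$, and put $w=w_i$ and $L=n+2$.

\emph{Step 1: a bound for $\cD$.} Let $v$ have degree at most $Cd$. On
$\{|x_j|\le d/2\}$ apply the first inequality of \eqref{eq:l2} to $\partial_jv$.
On the complement use $|\partial_jv|\le4d^{-2}|\partial_j(x_j^2v)-2x_jv|$ and
the second inequality. This gives
$\|\partial_jv\|_2\le C\|v\|_2+Cd^{-1}\|x_j^2v\|_2$. Since
$\cD u=\sum_j\partial_j(x_ju)-\frac n2u$, it follows that
\begin{equation}\label{eq:Du}
\|\cD u\|_2\le C\,\big\|(1+|x|+|x|^3/d)\,u\big\|_2\qquad(\deg u\le Cd).
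\end{equation}

\emph{Step 2: comparing a ball with its exterior.} Let $c_1>0$ be a small
constant, let $1\le R\le c_1/\eta$, and put $\epsilon=c_1/R\ge\eta$. Choose an
even $k\in[\epsilon d,\epsilon d+2]$ and set $u=wE_k(g_1)^L$. Then $u$ lies in
$\cP_{2d+2+2Lk}$ and is orthogonal to $\cP_{s-2Lk}$. Lemma~\ref{lem:up},
\eqref{eq:Du} and $1/d\le\epsilon^2$ give
\[
\|u\|_2\le C\,\big\|(\epsilon+\epsilon|x|+\epsilon^3|x|^3)\,u\big\|_2,
\]
with $C$ independent of $c_1$. Fix $c_1$ so small that $3Cc_1\le1/2$ and
$E_k(g_1)^L\ge1/2$ on $\{|x|\le R\}$. The contribution of this ball to the right
side can then be absorbed on the left. Outside the ball,
$E_k(g_1)^L\le C(R/|x|)^{2L}$. As $4L-6\ge2n$, we obtain
\begin{equation}\label{eq:hole}
\int_{|x|\le R}w^2\le C\int_{|x|>R}w^2\,(R/|x|)^{2n}.
\end{equation}

\emph{Step 3: integrating over scales.} Define
$H(R)=\int w^2\min(1,R/|x|)^{2n}$. Then
\[
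RH'(R)=2n\int_{|x|>R}w^2(R/|x|)^{2n}.
\]
By \eqref{eq:hole}, $RH'\ge2\gamma H$ on $[1,c_1/\eta]$ for a constant
$\gamma>0$. On this interval $R\le\sqrt d$, so \eqref{eq:nikn} with $q=1$ gives
\[
H(R)\le\|w\|_1\max_\Omega\big(|w|\min(1,R/|x|)^{2n}\big)
\le C\big(1+d^n(2R/d)^{2n}\big)\le C.
\]
Consequently $H(1)\le C\eta^{2\gamma}$.

\emph{Step 4: approximating the fraction.} Now let $k$ be the largest even
integer with $2+2Lk\le s$, and put $e=E_k(G_i)^L\le C\jb x^{-2L}$. The
polynomial $r_i(1-e)$ belongs to $\cP_s$ and is therefore orthogonal to $w$.
Since $4L-2n>n$, the Cauchy--Schwarz inequality gives
\[
\Big|\int r_iw\Big|=\Big|\int r_iew\Big|
\le C\|A_i\|\int|w|\jb x^{-2L}\le C\|A_i\|\,H(1)^{1/2}.
\]
Insert this in \eqref{eq:objective}.
\end{proof}

\begin{remark}
For $\delta>0$ and $s\ge6$, Step~4 with $L=1$ has $e\le C/(s^2\delta)$. So
\eqref{eq:objective} gives
$\rho^V_{d,s}\ge\rho-C(s^2\delta)^{-1}\sum_i\|A_i\|$. When $s$ is proportional
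to $d$, a fixed gap below $\rho$ is thus possible only for $\delta=O(d^{-2})$.
The range of $\delta$ in Theorem~\ref{th:gap} has the optimal order.
\end{remark}

\subsection{Convergence from above}

\begin{theorem}\label{th:upper}
Fix the data and $\delta\in[0,1]$. Then $\limsup\rho_{d,s}\le\rho$ for every
sequence $s(d)$. If $2d-s\ge d/\Lambda_d$ with $2\le\Lambda_d=d^{o(1)}$, then
also $\limsup\rho^\#_{d,s}\le\rho$.
\end{theorem}

\begin{proof}
We work on $\K$. Choose a minimizer $x^*\in\K$, with $x^*\ne0$ if $\delta=0$.
For a sufficiently large constant $K_0$, the polynomial
\[
p=1-K_0^{-1}\sum_i\big((f_i-f_i(x^*))^2+(g_i-g_i(x^*))^2\big)\in\cP_4
\]
maps $\K$ into $[0,1]$. On $Z=\{x\in\K:p(x)=1\}$ we have $r=\rho$ and
$G_i=G_i(x^*)>0$. Let $k=\lfloor d/6\rfloor$, and let $\nu_k$ be the probability
measure on $\K$ proportional to $p^{2k}dx$. Its mass outside any fixed
neighborhood of $Z$ decays exponentially in $k$.

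In the standard hierarchy each $G_j$ belongs to $\Sigma_1$. For large $d$, a
common scalar multiple of the densities $p^{2k}\prod_{j\ne i}G_j$ is feasible
for every $s$. Its objective value is
$\int r\prod_jG_j\,d\nu_k\big/\int\prod_jG_j\,d\nu_k$, which tends to $\rho$.

For the pushforward hierarchy, take a dual feasible point with $a\ge\rho$ and
put $\psi_i=\phi_i/G_i$. Proposition~\ref{prop:key} gives $|\psi_i|\le e^{o(d)}$
on $\K\setminus\{0\}$, uniformly over such points. For $\delta>0$ this is
immediate. For $\delta=0$ we also use Lemma~\ref{lem:poly}(iii) and the
vanishing of $\phi_i$ to second order at $0$.

Let $e_i=(1-G_i/(n\kappa+1))^{2k+1}$. Then $0\le e_i\le1$ on $\K$, and
$\int e_i\,d\nu_k$ decays exponentially. Since $(1-(1-t)^{2k+1})/t$ is
nonnegative on $\R$, we have $p^{2k}(1-e_i)/G_i\in\Sigma_{6k}$. Testing $\phi_i$
against this density and summing gives
\[
0\le\sum_i\int\psi_i(1-e_i)\,d\nu_k
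\le\int r\,d\nu_k-a+e^{o(d)}\sum_i\int e_i\,d\nu_k=\rho-a+o(1).\qedhere
\]
\end{proof}

\section{Examples}\label{sec:examples}

\begin{example}\label{ex:main}
For $0\le\varepsilon\le1$ take
\[
f_1=x_1^2,\qquad g_1=|x|^2,\qquad f_2=-x_1^2,\qquad g_2=|x|^2+\varepsilon x_1^2,
\]
and $f_i=0$, $g_i=|x|^2$ for $i>2$. Then $r=\varepsilon x_1^4/(G_1G_2)$, so
$\rho=0$ and $\bar\rho\le\varepsilon$ for every $\delta$.
\end{example}

\begin{proposition}\label{prop:example}
In Example~\ref{ex:main} the following hold.
\begin{itemize}
\item[(i)] For each $\theta<2$ there are $c_\theta>0$ and $d_\theta$ such that
$\rho_{d,s}\le-c_\theta$ and $\rho^\#_{d,s}\le-c_\theta$ whenever
$\varepsilon\le c_\theta$, $d\ge d_\theta$, $s\le\theta d$ and
$0\le\delta\le1/(6d^2)$.
\item[(ii)] If $d\ge1$ and $s\ge2d+2$, then $0\le\rho_{d,s}\le C/d^2$, uniformly
in $\delta$ and $\varepsilon$.
\item[(iii)] If $\varepsilon>0$ and $s>2d$, then $\rho^\#_{d,s}=+\infty$ for
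every $\delta$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) We can take $\kappa=2$. The pushforward space is
$\operatorname{span}(x_1^2,|x|^2)$, so neither choice of $V$ depends on
$\varepsilon$. Also $\lambda_1^+-\lambda_1^-=1$. Apply Theorem~\ref{th:gap} with
$\Lambda=\max(2,1/(2-\theta))$, and set $c_\theta=\frac12\exp(-\Lambda^C)$.

(ii) The polynomial $G_i\sigma_i-G_1\sigma_1$ is orthogonal to itself, so it
vanishes, and \eqref{eq:objective} gives the lower bound. For the upper bound,
take $\sigma_i$ proportional to $(1-x_1^2)^{2k}G_1G_2/G_i$ with
$k=\lfloor(d-1)/2\rfloor$. As $G_1G_2\ge x_2^4$, the objective value is at most
\[
\int_\K x_1^4(1-x_1^2)^{2k}dx\Big/\int_\K x_2^4(1-x_1^2)^{2k}dx
=\frac{15}{(4k+3)(4k+5)}.
\]

(iii) Here $\cP_k$ consists of the polynomials of degree at most $k$ in the
algebraically independent elements $G_1,G_2$. The constraints force
$G_2\sigma_2-G_1\sigma_1\in\cP_{2d+1}$ to vanish. Thus
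$v_1\sigma_1=v_2\sigma_2$ as polynomials in two free variables $v_1,v_2$, with
$\sigma_1,\sigma_2$ nonnegative on $\R^2$. Both sides must vanish on the open
set $\{v_1>0>v_2\}$. Hence $\sigma_1=0$, contrary to the normalization.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Suppose that $\liminf s/d<2$. Then $s\le\theta d$ infinitely often for some
$\theta<2$. Proposition~\ref{prop:example}(i) with $\delta=0$ shows that the
sequence is universal for neither hierarchy. With $\delta=1/(6d^2)$ it shows
that the inequality in Theorem~\ref{th:main}(iii) fails for both. If $s>2d$
infinitely often, Proposition~\ref{prop:example}(iii) shows that the sequence is
not universal for the pushforward hierarchy. This proves all the necessity
statements.

If $\liminf s/d\ge2$, then $\eta\to0$ in Theorem~\ref{th:lower}. This gives
sufficiency in (iii). Combined with Theorem~\ref{th:upper}, it gives sufficiency
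in (i) and (ii).
\end{proof}

\begin{remark}[Open sets of data]
Let $\delta=0$ and $\theta<2$. For the standard hierarchy, $V$ is fixed. For all
data close to Example~\ref{ex:main} with $\varepsilon=0$, we can take
$\kappa=2$, the difference $\bar\rho-\rho$ is small, and
$\lambda_1^+-\lambda_1^-\ge1/2$. Theorem~\ref{th:gap} therefore gives a nonempty
open set of data on which $\rho_{d,s}\le\rho-c$ for all large $d$ and
$s\le\theta d$, where $c>0$ depends on $\theta$.

The same holds for $\rho^\#_{d,s}$ when $n\ge2N$. Indeed,
$V_0=\operatorname{span}(x_1^2,\dots,x_{2N-1}^2,|x|^2)$ has an algebraically
independent basis. The constant in Theorem~\ref{th:gap} depends on $V$ only
through Lemma~\ref{lem:sos}, so it is uniform near $V_0$. Perturb the example
within $V_0$ so that its $2N$ forms are a basis of $V_0$, and take a small
neighborhood of the resulting data.
\end{remark}

\begin{remark}[The size of the gap]
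Take $\varepsilon=\delta=0$ in Example~\ref{ex:main}, and let
$s=\lfloor\theta d\rfloor$ with $3/2\le\theta<2$. Theorems~\ref{th:gap}
and~\ref{th:lower} give, for large $d$,
\[
(2-\theta)^C\le\rho-\rho^V_{d,s}\le C(2-\theta)^\gamma.
\]
So the dependence on $2-s/d$ in Theorem~\ref{th:lower} is optimal up to the
exponent.
\end{remark}

\begin{remark}[Inexact constraints]
Allowing a tolerance in the equalities of \eqref{eq:primal}, as in \cite{LMMZ},
can only lower the value. Proposition~\ref{prop:example}(i) therefore holds for
the relaxed programs as well, whatever the tolerance.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For sums of Rayleigh quotients on the cube, the matching order in the
hierarchies of \cite{LMMZ} cannot be reduced to any fixed fraction of the degree
$2d$. The choice $s=2d-\lceil d/\log d\rceil$ makes both hierarchies converge
for all data and every fixed $\delta\in[0,1]$. The obstruction lies within
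distance of order $1/d$ from the origin. For $\delta=0$ one could avoid the
origin by posing the problem on the sphere, and our results do not concern that
formulation.

For the pushforward hierarchy, we have not decided whether sequences with
$0\le2d-s\le d^{1-c}$ are universal. This includes $s=2d$.
Theorem~\ref{th:lower} excludes limit points below $\rho$ in that range, so what
remains open is feasibility and the bound from above. The best exponent $\gamma$
is also unknown.

\appendix
\section{Sums of squares via extension from the diagonal}\label{sec:appendix}

We use the following special case of Ohsawa's form of the Ohsawa--Takegoshi
extension theorem.

\begin{theorem}[\cite{Ohs}]\label{th:ohsawa}
Let $Z$ be a Stein manifold of dimension $2q$, and let $\varphi$ be
plurisubharmonic on $Z$. Let $\xi=(\xi_1,\dots,\xi_q)$ be holomorphic on $Z$,
with $d\xi_1\wedge\dots\wedge d\xi_q\ne0$ on $Y=\{\xi=0\}$. For every
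holomorphic $q$-form $\alpha$ on $Y$ for which the right side below is finite,
there is a holomorphic $2q$-form $\Gamma$ on $Z$ that equals
$\alpha\wedge d\xi_1\wedge\dots\wedge d\xi_q$ on $Y$ and satisfies
\[
\Big|\int_Ze^{-\varphi}(1+|\xi|^2)^{-q-1}\,\Gamma\wedge\bar\Gamma\Big|
\le C_q\Big|\int_Ye^{-\varphi}\,\alpha\wedge\bar\alpha\Big|.
\]
The constant $C_q$ depends only on $q$.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:sos}]
\emph{Step 1: the image variety.} Let $U$ be the polynomial map whose components
are a basis of $V$. The Zariski closure $X$ of $U(\C^n)$ is an irreducible cone
defined over $\R$, of some dimension $q\ge1$. We identify $\cP_k$ with the real
polynomials of degree at most $k$ restricted to $X$.

By Noether normalization there is a real linear map $w:X\to\C^q$ that is finite.
Since $X$ is a cone, $|z|\le C|w(z)|$ on $X$. Choose a real linear form $t$ that
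generates the field $\C(X)$ over $\C(w)$. Its minimal polynomial is monic, real
and homogeneous, of some degree $\nu$. Its discriminant $\Delta_0(w)$ is a
nonzero real form, and $\Delta_0\,\C[X]\subset\C[w,t]$. Hence
$X^0=X\cap\{\Delta_0(w)\ne0\}$ is a smooth affine variety, and so is Stein. It
is an unramified $\nu$-sheeted cover of $\{\Delta_0\ne0\}\subset\C^q$, and $t$
separates the sheets. Put $H=w\circ U$ and $\Delta=\Delta_0\circ H$. Let $\mu$
be the pullback to $X^0$ of Lebesgue measure on $\C^q$.

\emph{Step 2: a Hilbert space of functions.} Define
\[
\Phi(z)=\max\{|p(z)|:p\in\cP_{2m},\ [p]_M\le1\}\qquad(z\in X).
\]
This function is continuous, $\Phi\ge1$, and $\log\Phi$ is plurisubharmonic on
$X^0$. For fixed $d$ we have $\Phi=O((1+|w|)^{2m})$. Let $\cH$ be the space of
holomorphic functions on $X^0$ that are square integrable for
$\Phi^{-1}(1+|w|^2)^{-2q-1}d\mu$.

Let $\psi\in\cH$ and $0\le j<\nu$. The sum $\operatorname{Tr}(t^j\psi)$ over the
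sheets is holomorphic on $\{\Delta_0\ne0\}$. It is square integrable with weight
$(1+|w|)^{-2(m+2q+1+j)}$. Analytic hypersurfaces are removable for locally
square integrable holomorphic functions, so it is entire. By the mean value
inequality it is a polynomial of degree at most $m+2q+1+j$.

By interpolation on the fibers, $\psi=\sum_{l<\nu}y_l(w)t^l$. The coefficients
solve
\[
\sum_{l<\nu}\operatorname{Tr}(t^{j+l})\,y_l=\operatorname{Tr}(t^j\psi)
\qquad(0\le j<\nu).
\]
The matrix of this system has fixed polynomial entries and determinant
$\Delta_0$. By Cramer's rule, $\Delta_0\psi$ is a polynomial on $X$ of degree at
most $m+c_0$, for some $c_0=c_0(V)$. In particular $\cH$ has finite dimension.
Choose an orthonormal basis $(\psi_j)$, and let $b$ be the vector with entries
$b_j=(\Delta_0\psi_j)\circ U\in\cP_{m+c_0}\otimes\C$.

\emph{Step 3: extension.} Let $p\in\cP_{2m}$ with $[p]_M\le1$. Apply
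Theorem~\ref{th:ohsawa} on $X^0\times X^0$ with $\xi=w-w'$ and
\[
e^{\varphi(z,z')}=\Phi(z)\Phi(z')(1+|w|^2)^q(1+|w'|^2)^q.
\]
The diagonal is open and closed in $Y$. Take
$\alpha=p\,dw_1\wedge\dots\wedge dw_q$ on the diagonal and $\alpha=0$ on the
rest of $Y$. Since $|p|\le\Phi$, the integral over $Y$ is at most
$C\int_{\C^q}(1+|w|^2)^{-2q}\le C$. Also
$1+|w-w'|^2\le2(1+|w|^2)(1+|w'|^2)$. We obtain $F\in\cH\otimes\cH$ with
$F(z,z)=p(z)$ and norm at most a constant $C_0=C_0(V)$.

The matrix $\mathsf F$ of $F$ in the basis $\psi_j\otimes\psi_l$ has operator
norm at most $C_0$, and $\Delta^2p=b^\top\mathsf Fb$. Define
\[
S=C_0\sum_j\big((\operatorname{Re}b_j)^2+(\operatorname{Im}b_j)^2\big),
\]
where real and imaginary parts are taken coefficientwise. This polynomial does
not depend on $p$. On $\R^n$,
\[
S+\Delta^2p=C_0|b|^2+\operatorname{Re}(b^\top\mathsf Fb).
\]
The right side is a positive semidefinite quadratic form in the polynomials
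$\operatorname{Re}b_j$ and $\operatorname{Im}b_j$. It therefore belongs to
$\Sigma_{m+c_0}$.

\emph{Step 4: the growth of $S$.} The map $H:\C^n\to\C^q$ is dominant, so its
Jacobian matrix has a $q\times q$ block whose determinant $J$ is a nonzero form.
Put $D=J\Delta$. Let $x\in\Omega$, and let $\zeta$ satisfy
$|\zeta-x|\le1/(2\jb x)$ and $D(\zeta)\ne0$. Set
$\epsilon=|D(\zeta)|\jb x^{-c_1}/C_1$. For sufficiently large $c_1,C_1$,
depending only on $V$, we have the following:
\begin{itemize}
\item $\epsilon\le1/(2\jb x)$;
\item the inverse of the Jacobian block at $\zeta$ has norm at most $1/\epsilon$;
\item $\Delta_0$ has no zero within distance $\epsilon$ of $H(\zeta)$.
\end{itemize}
These follow from Cramer's rule and the polynomial growth of $H$, $\Delta_0$ and
their derivatives.

The second derivatives of $H$ are constant. By the contraction mapping proof of
the inverse function theorem, $H$ has a holomorphic right inverse on the ball of
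radius $c\epsilon^2$ about $H(\zeta)$. It takes values in $\bB_x$ and sends the
center to $\zeta$. Composing it with $U$ gives a sheet of $X^0$ over this ball.
On that sheet $\Phi\le C\jb x^M$ by Lemma~\ref{lem:poly}(i), and
$|w|\le C\jb x^2$. The mean value inequality bounds the squared norm of
evaluation at $U(\zeta)$ on $\cH$:
\[
\sum_j|\psi_j(U(\zeta))|^2\le C\epsilon^{-4q}\jb x^{M+8q+4}.
\]
Thus $|D(\zeta)^{2q}b(\zeta)|^2\le C\jb x^{M+c_2}$ with $c_2=c_2(V)$. This also
holds where $D(\zeta)=0$. Apply \eqref{eq:div} to the form $D^{2q}$ with
$\varrho=1/(2\jb x)$. After enlarging $c_0$, independently of $M$, we get
$S(x)\le C\jb x^{M+c_0}$ and $\Delta\in\cP_{c_0}$.

Finally, suppose that the components of $U$ are algebraically independent. Then
$X=\C^q$, and we can take $w$ to be the identity, $\nu=1$ and $\Delta=1$. The
constants above depend on $U$ only through an upper bound on its coefficients
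and a lower bound on $|J(v)|$ at one unit vector $v$. They are therefore uniform
under small perturbations of $U$.
\end{proof}

\end{document}
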